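# Phase Transitions in Spectral Community Detection with Sparse Interconnections: A Ramanujan Bound for Arbitrary Subnetworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two connected subnetworks with arbitrary internal structure are joined by a uniformly random pairing of prescribed external half-edges. We prove a Ramanujan-type inequality for the external edges. It holds with probability tending to one as their number grows, uniformly over all subnetworks, edge weights and external degrees. When the external degree is constant on each subnetwork, the Fiedler vector switches, at a critical external edge weight, from the exact community vector to a vector orthogonal to it. The inequality gives an explicit lower bound on this critical value for every pair of subnetworks. We determine the limit of the critical value for fixed external degrees and unweighted bounded-degree subnetworks whose local neighborhoods recur and whose algebraic connectivities reach an explicit level. The limit is set by the worst-connected neighborhoods. We also show that any two connected unweighted graphs of equal size, joined by a random perfect matching, have algebraic connectivity at least $0.0697\ldots-o(1)$ with high probability, and that this constant is optimal.

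## I. Introduction

Spectral clustering is among the most widely used methods for community detection. Let $L$ be the Laplacian matrix of a network and $\lambda_j(L)$ its $j$th smallest eigenvalue. The method computes the Fiedler vector $\mathbf y$, a unit eigenvector for the algebraic connectivity $\lambda_2(L)$, and splits the nodes according to its entries.

Chen and Hero [1] studied this method on two arbitrary subnetworks joined by independent random edges of fixed probability $p$. They found an abrupt transition. Below a critical value, $\mathbf y$ is asymptotically constant on each subnetwork. Above it, $\mathbf y$ is asymptotically orthogonal to both community indicators. Their bounds on the critical value involve only the sizes and algebraic connectivities of the subnetworks.

That analysis replaces the external edges by their mean. In a sparse network each node has only a few external edges, and their fluctuation is as large as their mean. Locating the transition then requires a sharp eigenvalue bound for an arbitrary deterministic graph plus a sparse random one. Already for two star graphs, this amounts to Friedman's second eigenvalue theorem for bipartite regular graphs.

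In this paper we prove such a bound, with no assumption on degrees, weights, symmetry or local structure (Theorem 1). The external edges are a uniform pairing with prescribed external degrees. The consequences are as follows.

1. For all subnetworks and external degrees, we obtain an explicit lower bound on $\lambda_3(L)$ and a sufficient condition for $\mathbf y$ to correlate with the communities. This covers the Bernoulli model of [1] when $p=O(1/n)$, with $n$ the number of nodes, and the expected number of external edges diverges.
2. When the external degree is constant on each subnetwork, the dichotomy of [1] is exact. We bound its critical value from below for every pair of subnetworks (Theorem 2).
3. For fixed external degrees, a corresponding upper bound follows from the finite configurations that recur in the subnetworks (Theorem 3). The bounds meet for unweighted bounded-degree subnetworks with recurring neighborhoods and sufficiently large algebraic connectivity (Theorem 4). These subnetworks may be heterogeneous.

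We do not determine the critical value for every pair of subnetworks. For Bernoulli edges our detectability condition is only sufficient.

## II. Related Works

Radicchi and Arenas [2] described the transition for two networks joined by a known matching of variable weight. In [3] the critical weight is expressed through an eigenvalue problem that depends on the matching, and [4] treats known regular interconnections. For arbitrary communities with independent external edges, [5] proves exact recovery by the Fiedler vector when the internal degrees and the spectral gap are at least of order $\sqrt n$. At bounded degree, recovery in the regular stochastic block model is studied in [7], and [6] analyzes thresholds and eigenvector localization by methods of statistical physics. In both, the communities are themselves random.

Friedman's theorem [8] has been extended to biregular graphs [9] and to fixed polynomials in random permutations [10], [11]. See [12] for recent work on zig-zag products and irregular graphs. For general matrices of bounded norm, random permutations give asymptotic freeness over the diagonal [13], which describes the bulk spectrum but not individual eigenvalues. The product of a random permutation and a sparse bistochastic matrix is treated in [14]. Interlacing families [15] show that *some* permutation satisfies a free-convolution bound. Our bounds resemble Lehner's variational formula for free operators [16], with a maximum over nodes in place of the trace. They hold for almost every pairing.

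The proof follows an inverse matrix through low-rank updates, an idea from the barrier method [17] and its randomized form [18]. In the simplest case the matrix being inverted is a Bethe Hessian [19], whose negative eigenvalues in the stochastic block model are counted in [20]. Our upper bound is an Alon–Boppana argument on trees of subgraphs, similar to the quasi-trees of [21]. Expansion of randomly perturbed connected graphs is studied, up to constant factors, in [22].

## III. Network Model and Phase Transitions

Subnetwork $i\in\{1,2\}$ is a connected graph with positive edge weights, $n_i\ge2$ nodes and Laplacian $L_i$. Put $n=n_1+n_2$. Node $u$ carries $d_u\ge0$ external half-edges, called *ports*, and each subnetwork has $m$ ports in total. A uniformly random bijection between the two sets of ports creates $m$ external edges, each of weight $w>0$.

Let $C_{uv}$ count the external edges between $u$ and $v$, and let $D_i$ be the diagonal matrix of external degrees in subnetwork $i$. The overall Laplacian is

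$$L=\begin{bmatrix}L_1+wD_1&-wC\\-wC^T&L_2+wD_2\end{bmatrix}.\tag{1}$$

The external edge density is $p=m/(n_1n_2)$. We write "whp" for probability tending to one as $m\to\infty$.

Independent Poisson entries $C_{uv}$ of a common mean, conditioned on the degrees, give exactly this model. Bernoulli($p_0$) entries are Poisson entries of mean $p_0/(1-p_0)$ conditioned to be binary. That event has probability bounded away from zero if $p_0=O(1/n)$. Hence Theorem 1 and the bound (12) below also hold in that Bernoulli model, with the realized degrees, provided $n_1n_2p_0\to\infty$.

Let $\mathcal W_i=\{f\in\mathbb R^{n_i}:\sum_ud_uf_u=0\}$ and $\mathcal W=\mathcal W_1\oplus\mathcal W_2$. We allow a deterministic set $\mathcal E$ of exceptional nodes, possibly empty, carrying at most $K$ ports in total. Define

$$|f|_*=\max\{|f_u|:d_u>0,\ u\notin\mathcal E\},$$

where an empty maximum is zero.

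**Theorem 1.** *Fix $\epsilon>0$ and $K$. Let $N_i$ be any deterministic quadratic form on $\mathcal W_i$ with $N_i(f)\ge|f|_*^2$. Then whp, for all $f_i\in\mathcal W_i$ and all $\alpha,\beta>0$ with $\alpha\beta\le1$,*

$$\begin{aligned}2f_1^TCf_2\le{}&(\beta+\epsilon)f_1^TD_1f_1+(\alpha^{-1}-\beta)N_1(f_1)\\&+(\alpha+\epsilon)f_2^TD_2f_2+(\beta^{-1}-\alpha)N_2(f_2).\end{aligned}\tag{2}$$

*The bound on the failure probability depends only on $m$, $\epsilon$ and $K$.*

This is proved in Appendix A. If every $d_u=k\ge2$, the choices $N_i(f)=\|f\|^2$ and $\alpha=\beta=(k-1)^{-1/2}$ bound the second singular value of $C$ by the Ramanujan value $2\sqrt{k-1}+o(1)$.

If every $d_u=1$, then $C$ is a permutation matrix. Taking $f_2=C^Tf_1$, $\alpha=\beta$ close to one and $\epsilon=(1-\alpha)^2$ gives, whp,

$$\|f\|^2\le(1+o(1))\big(N_1(f)+N_2(C^Tf)\big)\quad\text{for all }f\perp\mathbf 1.\tag{3}$$

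Thus two Euclidean norms that dominate the maximum norm, once randomly aligned, together dominate the $\ell^2$ norm on $\mathbf 1^\perp$.

Detectability is governed by

$$\Lambda=\min\{f^TLf:f\in\mathcal W,\ \|f\|=1\}.\tag{4}$$

Since $\mathcal W$ has codimension two, $\lambda_3(L)\ge\Lambda$. For any $f$, let $f^c\in\mathcal W$ be obtained by subtracting, on each subnetwork, the mean of $f$ weighted by external degree. This preserves differences along internal edges and centers the differences along external edges. Therefore

$$(f^c)^TLf^c\le f^TLf.\tag{5}$$

Let $\mathbf v$ be the *community vector*, the unit vector orthogonal to $\mathbf 1$ that is constant on each subnetwork. We have $\|\mathbf y^c\|^2\ge1-(\mathbf y^T\mathbf v)^2$ and $\lambda_2(L)\le\mathbf v^TL\mathbf v=wnp$. By (5),

$$(\mathbf y^T\mathbf v)^2\ge1-\frac{\lambda_2(L)}{\Lambda}\ge1-\frac{wnp}{\Lambda}.\tag{6}$$

Call the interconnection *regular* if every node of subnetwork $i$ has $k_i\ge1$ ports. Then $k_1+k_2=np$, the vector $\mathbf v$ has eigenvalue $wnp$, and $\mathcal W=\{\mathbf 1,\mathbf v\}^\perp$ is invariant under $L$. The two cases of [1] now hold exactly.

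- **Case 1:** $\Lambda>wnp$. Then $\mathbf y=\pm\mathbf v$, and every node is classified correctly.
- **Case 2:** $\Lambda<wnp$. Then $\mathbf y$ sums to zero on each subnetwork.

By (1), Case 1 holds for $w<w^*$ and Case 2 for $w>w^*$, where

$$w^*=\min_{f\in\mathcal W\setminus\{0\}}\frac{f_1^TL_1f_1+f_2^TL_2f_2}{k_2\|f_1\|^2+k_1\|f_2\|^2+2f_1^TCf_2}.\tag{7}$$

The denominator is nonnegative, and the ratio is $+\infty$ when it vanishes. Vectors supported on one subnetwork give

$$w^*\le w_0:=\min\{\lambda_2(L_1)/k_2,\ \lambda_2(L_2)/k_1\}.\tag{8}$$

For equal sizes and unit weights, $w_0>1$ is the detectability condition of [1].

## IV. Upper and Lower Bounds and the Critical Value

Throughout, $\alpha,\beta>0$ and $\alpha\beta\le1$. Define

$$\sigma_1(\alpha,\beta)=\min_{f\in\mathcal W_1,\ \|f\|=1}\big\{f^TL_1f+w(1-\beta)f^TD_1f-w(\alpha^{-1}-\beta)|f|_*^2\big\}.\tag{9}$$

For a regular interconnection, also define

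$$\kappa_1(\alpha,\beta)=\min_{f\in\mathcal W_1\setminus\{0\}}\frac{f^TL_1f}{(k_2+k_1\beta)\|f\|^2+(\alpha^{-1}-\beta)|f|_*^2}.\tag{10}$$

Define $\sigma_2$ and $\kappa_2$ by exchanging the indices $1,2$ and the parameters $\alpha,\beta$ on the right-hand sides. Each quantity depends on one subnetwork only. Note that $\kappa_i\ge w$ if and only if $\sigma_i\ge wnp$. Put

$$\Lambda_{\rm LB}=\sup_{\alpha,\beta}\min\{\sigma_1,\sigma_2\},\qquad w_{\rm LB}=\sup_{\alpha,\beta}\min\{\kappa_1,\kappa_2\}.\tag{11}$$

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $K$. Uniformly over all subnetworks, weights and external degrees, whp*

$$\Lambda\ge(1-\epsilon)\Lambda_{\rm LB}-\epsilon w.\tag{12}$$

*If the interconnection is regular, then whp, with the same uniformity,*

$$w^*\ge(1-\epsilon)w_{\rm LB}.\tag{13}$$

This is proved in Appendix B. Together, (6) and (12) give a sufficient condition for detection with arbitrary external degrees.

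Both $\sigma_1$ and $\kappa_1$ are nonincreasing in $\beta$. When the two sides are identical, we may therefore take $\alpha=\beta$ in (11). Suppose in addition that $k_1=k_2=k$ and $\mathcal E=\emptyset$. With $\phi_j$ the orthonormal eigenvectors of $L_1$, we obtain

$$kw_{\rm LB}=\sup_{0<\theta<\lambda_2(L_1)}\theta\,\frac{k+\theta g(\theta)}{k+2\theta g(\theta)},\qquad g(\theta)=\max_u\sum_{j\ge2}\frac{\phi_j(u)^2}{\lambda_j(L_1)-\theta}.\tag{14}$$

To see this, set $\theta=wk(1+\alpha)$. The condition $w<\kappa_1(\alpha,\alpha)$ is equivalent to $\theta<\lambda_2(L_1)$ and $w(\alpha^{-1}-\alpha)g(\theta)<1$. The latter reads $\alpha>\theta g(\theta)/(k+\theta g(\theta))$.

For the upper bound, consider a sequence of networks with $m\to\infty$. A *pattern* of subnetwork $i$ is a fixed finite pair of matrices $(Q,D)$ that occurs on $\Omega(m)$ disjoint ordered node sets. This means that on these sets the principal submatrix of $D_i$ is $D$, and that of $L_i$ is $Q+o(1)$, uniformly.

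Define $\sigma_i^{\rm loc}$ and $\kappa_i^{\rm loc}$ by (9) and (10) with $(Q,D)$ in place of $(L_i,D_i)$. The infimum is now over all patterns and all vectors on them, with no zero-sum constraint and no exceptional nodes. Define $\Lambda_{\rm UB}$ and $w_{\rm UB}$ from these as in (11).

**Theorem 3.** *Suppose each subnetwork has a pattern containing a port. For fixed $w$ and $\epsilon>0$, whp $\Lambda\le\Lambda_{\rm UB}+\epsilon$. If the interconnection is regular with fixed $k_1,k_2$, then whp $w^*\le w_{\rm UB}+\epsilon$.*

This is proved in Appendix C.

Call a sequence of unweighted bounded-degree graphs *recurring* if for every radius $R$ there is a fixed list of rooted graphs with two properties. Each listed graph is the $R$-ball around a fraction of the nodes bounded away from zero. All but boundedly many nodes have an $R$-ball on the list. For example, lifts of any fixed graph are recurring if they have boundedly many cycles of each length.

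**Theorem 4.** *Let both subnetworks be recurring, and let the interconnection be regular with fixed $k_1,k_2$. Suppose that a pair $(\alpha,\beta)$ attaining $w_{\rm UB}$ satisfies*

$$\liminf\lambda_2(L_1)\ge w_{\rm UB}(k_2+k_1\beta),\qquad\liminf\lambda_2(L_2)\ge w_{\rm UB}(k_1+k_2\alpha).\tag{15}$$

*Then $w^*\to w_{\rm UB}$ in probability.*

This is proved in Appendix D. Condition (15) is automatic if, for each $i$, $\liminf\lambda_2(L_i)$ is at least the infimum of $\lambda_1(Q)$ over the patterns of subnetwork $i$. Once (15) holds, the limiting critical value depends only on the patterns.

## V. Examples

In these examples the interconnection is regular. Except in the first, $n_1=n_2$ and $k_1=k_2=k$ is fixed. The last two are proved in Appendix E.

- **Many external edges.** Let $\eta=\min(k_1,k_2)^{-1/2}$. Taking $\alpha=\eta k_1/k_2$ and $\beta=\eta k_2/k_1$ gives $w_{\rm LB}\ge w_0/(1+2\eta)$. Hence $w^*/w_0\to1$ in probability whenever $k_1,k_2\to\infty$. For $w=1$ this is the threshold $p=\min_i\lambda_2(L_i)/n_i$, which lies between the bounds of [1].

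- **Star graphs.** Here $\lambda_2(L_i)=1$, and a leaf is a pattern with $Q=(1)$. For $k\ge2$, Theorems 2 and 3 give $w^*\to1/(k+2\sqrt{k-1})$ in probability.

- **Heterogeneous tree-like expanders.** Let $w=1$. Let the subnetworks be unweighted, with bounded degrees, minimum degree $d\ge3$, and boundedly many cycles of each length. Suppose that for every $R$, each has $\Omega(n)$ nodes whose $R$-ball is that of the $d$-regular tree. Put $t=(d+k-1)^{-1/2}$, and assume $\liminf\lambda_2(L_i)\ge d-t^{-1}-(d-1)t$. This level is below the Ramanujan value $d-2\sqrt{d-1}$. Then, in probability,
$$\Lambda\to d+k-2\sqrt{d+k-1}.\tag{16}$$
Thus Case 1 holds whp if $d-k>2\sqrt{d+k-1}$, and Case 2 holds whp under the opposite strict inequality. The mean degree plays no role. For $7$-regular Ramanujan subnetworks of large girth and $k=2$, we have $w_0>1$, yet Case 2 holds.

- **Arbitrary connected subnetworks.** Let $w=1$, and let the subnetworks be any connected unweighted graphs. Then whp $\lambda_2(L)\ge c_k-o(1)$, where
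$$c_k=\max_{0<\alpha\le1}\left\{k(1-\alpha)-\frac{(1-\alpha^2)^2}{\alpha(1+\alpha-\alpha^2)}\right\},\qquad c_1=0.0697\ldots\tag{17}$$
There are trees for which $\lambda_2(L)\to c_k$ in probability, so the constant is optimal.

## VI. Conclusion

A single inequality controls the effect of sparse random interconnections on arbitrary subnetworks. It gives a lower bound on the critical value for all regular interconnections, and the exact limit under the conditions of Theorem 4. We leave open the exact critical value at bounded external degree when (15) fails, when rare neighborhoods matter, or when the external degrees are not constant.

## VII. Appendix

### A. Proof of Theorem 1

Let $U=U_1\cup U_2$ be a set of ports with $|U_1|=|U_2|=s$. Let $M$ be the symmetric permutation matrix of a bijection between the sides. Let $\Pi$ be the orthogonal projection onto the vectors with zero sum on each side. For $0<\omega<1$ put

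$$\mathcal K_s=\frac{\Pi(M-\omega I)\Pi}{1-\omega^2}.\tag{18}$$

Call a positive semidefinite (PSD) matrix $G=V^TV$ on $U$ *admissible* if $V\mathcal K_sV^T\preceq I$. This does not depend on the factorization. If $0\preceq G\preceq\tilde G$ and $\tilde G$ is admissible, then so is $G$, because $G^{1/2}=R\tilde G^{1/2}$ for a contraction $R$.

**Proposition 1.** *Fix $0<\omega_0<\omega<1$ and $K\ge1$. Let $s=m$ and let the bijection be uniform. Let $G$ be a deterministic PSD matrix with $\|G\|\le K$ and with $G_{uu}\le\omega_0$ for all but at most $K$ ports. Then $G$ is admissible whp, uniformly in $G$.*

*Deduction of Theorem 1.* Round $\alpha$ and $\beta$ up to multiples of $\epsilon/2$. This decreases the coefficients of $N_1$ and $N_2$. If the rounded product is at least one, (2) follows from the arithmetic–geometric mean inequality on each edge. Only finitely many rounded pairs remain, so it suffices to treat one fixed pair with $\omega_0:=\sqrt{\alpha\beta}<1$.

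Let $\hat f$ assign to each port the value of $f$ at its node. For small $\epsilon'>0$, put $\omega=\omega_0+\epsilon'$ and equip $\mathcal W$ with the form

$$\mathcal N(f)=\big(N_1(f_1)+N_2(f_2)\big)/\omega_0+\epsilon'\|\hat f\|^2.$$

Quotient by its null space, on which $\hat f=0$, and write $\hat f=V^Tf$ in $\mathcal N$-orthonormal coordinates. Then $G=V^TV$ has norm at most $1/\epsilon'$, and $G_{uu}\le\omega_0$ at nonexceptional ports. Since $\Pi\hat f=\hat f$, Proposition 1 gives

$$2f_1^TCf_2=\hat f^TM\hat f\le(\omega_0+2\epsilon')\|\hat f\|^2+(\omega_0^{-1}-\omega_0)\big(N_1(f_1)+N_2(f_2)\big).$$

Multiply $f_1$ by $(\beta/\alpha)^{1/4}$, divide $f_2$ by the same number, and take $\epsilon'$ small. This gives (2). ∎

We now prove Proposition 1. Fix $0<\delta\le\min\{1/20,(\omega-\omega_0)/6\}$ and put $\tau=\omega-\delta$.

We reveal the edges in uniformly random order and eliminate them one at a time. When $s$ edges remain, the next edge $(x,y)$ has independent uniform endpoints in the remaining sets $U_1$ and $U_2$. Each elimination updates $G$. The updates decrease the normalized trace of $G$ in expectation, and this decrease will bound their total fluctuation.

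**Step 1: eliminating one edge.** Let $\nu_i$ be the uniform probability vector on $U_i$. Put

$$h_x=\sqrt{\tfrac s{s-1}}(e_x-\nu_1),\qquad h_y=\sqrt{\tfrac s{s-1}}(e_y-\nu_2),\qquad h=[h_x\ h_y].$$

These two vectors are orthonormal, $M$ exchanges them, and $\Pi-hh^T$ is the projection $\Pi$ for $U'=U\setminus\{x,y\}$. Hence

$$\mathcal K_s=hWh^T+\mathcal K_{s-1},\qquad W=\frac1{1-\omega^2}\begin{bmatrix}-\omega&1\\1&-\omega\end{bmatrix}.\tag{19}$$

**Lemma 1.** *Suppose $hWh^T\preceq XW'X^T$, $X^TGX\preceq\tau I$ and $\tau W'\prec I$. Then*

$$G^+=G+GXW'(I-\tau W')^{-1}X^TG$$

*is PSD. If its restriction to $U'$ is admissible, then $G$ is admissible.*

*Proof.* Put $Y=G^{1/2}X$ and $H=I-YW'Y^T$. Append rows to $Y$ to obtain $\hat Y$ with $\hat Y^T\hat Y=\tau I$. The matrix $I-\hat YW'\hat Y^T$ is positive definite, with inverse $I+\hat YW'(I-\tau W')^{-1}\hat Y^T$.

Its principal submatrix $H$ is therefore positive definite, and $H^{-1}$ is at most the corresponding submatrix of that inverse. Thus $0\preceq G^{1/2}H^{-1}G^{1/2}\preceq G^+$. Admissibility on $U'$ now gives $G^{1/2}\mathcal K_{s-1}G^{1/2}\preceq H$, and (19) completes the proof. ∎

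We use the lemma in two ways.

- *Two-sided:* $X=h$ and $W'=W$. Then $W'(I-\tau W')^{-1}=(1-\delta^2)^{-1}\begin{bmatrix}-\delta&1\\1&-\delta\end{bmatrix}$.
- *One-sided:* $X=h_x$ or $X=h_y$, and $W'=1/\omega$. This is allowed because $W\preceq\operatorname{diag}(1/\omega,0)$, and symmetrically. Then $W'(1-\tau W')^{-1}=1/\delta$.

**Step 2: the state.** At time $s$ we maintain a PSD matrix $G$ on $U$ and numbers $\zeta_u\in\mathbb R$, $j_u\ge0$ such that

$$G_{uu}\le\omega_0+s^{-1/2}+\zeta_u+j_u.\tag{20}$$

Initially $\zeta_u=0$ and $j_u=(G_{uu}-\omega_0)_+$.

Call $u$ *good* if $G_{uu}\le\omega-4\delta$, and *bad* otherwise. Let $\bar D$ be diagonal with entries $\min\{G_{uu},\omega-4\delta\}$, and put $A=G-\bar D$. Then $A_{uu}=0$ at good ports. Also $A\succeq-I$, so $|A|:=(A^2)^{1/2}\preceq A+2I$. We track

$$T=\frac{\operatorname{tr}G}{s},\qquad F=\|A\|_F^2,\qquad S=1+\sum_u(\zeta_u^2+j_u).$$

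Initially $T\le2K$, $F/m\le2K^2$ and $S\le1+K^2$. For a constant $B$ chosen in Step 5, the process continues as long as

$$s>s_0:=\lceil m^{1/4}\rceil,\qquad F\le Bs,\qquad S\le B.\tag{21}$$

Assume (21) in Steps 2–4, with $m$ large. Constants in $O(\cdot)$ depend only on $\delta$, while those in $O_B(\cdot)$ may also depend on $B$. Terms $o(1)$ vanish as $m\to\infty$ for fixed $B$, uniformly in the state.

At a bad port, (20) gives $\delta+A_{uu}\le\zeta_u+j_u\le\delta/2+\zeta_u^2/(2\delta)+j_u$. Therefore

$$\#\{\text{bad ports}\}+\operatorname{tr}A=O(S).\tag{22}$$

In particular, all entries of $G$ and $A$ are $O_B(1)$.

Since $\nu_i^TG\nu_i\le(1+\sqrt F)/s=o(1)$, Cauchy–Schwarz shows that $G\nu_i$ has entries $o(1)$. Let $\mu_i$ be the uniform probability vector on the good ports of $U_i$. Then $\|\mu_i-\nu_i\|_1=O_B(1/s)$, so

$$\xi_i:=A\mu_i-G\nu_i=A(\mu_i-\nu_i)-\bar D\nu_i$$

has entries $O_B(1/s)$. Consequently $A\mu_i$ also has entries $o(1)$.

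Let $\Theta$ be the orthogonal projection onto the vectors supported on good ports with zero sum on each side. Put $a_u=A\Theta e_u$. Then $a_u=0$ for bad $u$, and $\sum_{u\in U_i}a_u=0$. For good $u\in U_i$,

$$a_u=A(e_u-\mu_i),\qquad G(e_u-\nu_i)=a_u+\xi_i+\bar De_u.\tag{23}$$

Define

$$\gamma_u=a_u^T|A|a_u,\qquad\gamma=\frac1s\sum_u\gamma_u=\frac{\operatorname{tr}(\Theta|A|^3)}s,\qquad\rho=\frac1s\sum_u\|a_u\|^2\le\frac Fs.$$

For good $u$ and $z=e_u-\mu_i$, we have $z^TAz=o(1)$, and hence $z^T|A|z\le3$. Using $(z^TA^2z)^2\le(z^T|A|z)(z^T|A|^3z)$ and $A^2\preceq\|A\||A|$, we obtain

$$\|a_u\|^4\le3\gamma_u,\qquad\|a_u\|^2\le3\sqrt F.\tag{24}$$

We also need

$$\sum_u\Big(\sum_va_v(u)^2\Big)^2=\sum_u(A\Theta A)_{uu}^2=O(Ss\gamma).\tag{25}$$

Indeed, Cauchy–Schwarz gives $(A\Theta A)_{uu}^2\le|A|_{uu}(A\Theta|A|\Theta A)_{uu}$, and $|A|_{uu}=O(S)$ by (22). Take an orthonormal eigenbasis $\psi_l$ of $\Theta|A|\Theta$ in the range of $\Theta$. By Hölder's inequality,

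$$\operatorname{tr}(A\Theta|A|\Theta A)=\sum_l(\psi_l^T|A|\psi_l)(\psi_l^TA^2\psi_l)\le\sum_l\psi_l^T|A|^3\psi_l=s\gamma.$$

**Step 3: the update.** Set $\chi=0$ if $x$ and $y$ are both good and $|G_{xy}|\le2\delta$. Otherwise set $\chi=1$. Call the step *fatal* if both ports are bad. With $b=s/((s-1)(1-\delta^2))\in[1,2]$ and $c=5/\delta$, define

$$\begin{aligned}\Delta&=b(a_xa_y^T+a_ya_x^T)+(c\chi-\delta/2)(a_xa_x^T+a_ya_y^T),\\Z&=c(\xi_1\xi_1^T+\xi_2\xi_2^T),\qquad G'=(G+\Delta+Z)|_{U'}.\end{aligned}\tag{26}$$

We claim that $G'$ is PSD and that, in a nonfatal step, admissibility of $G'$ implies admissibility of $G$. The entries of $h^TGh$ differ by $o(1)$ from those of $G$ on $\{x,y\}$. There are three cases.

- If $\chi=0$, then $h^TGh\preceq\tau I$, and the two-sided lemma applies. Write $a=[a_x\ a_y]$, $\xi=[\xi_1\ \xi_2]$ and $J=\begin{bmatrix}-\delta&1\\1&-\delta\end{bmatrix}$. By (23), on $U'$,
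$$G^+-G=b(a+\xi)J(a+\xi)^T\preceq b\,a\big(J+\tfrac\delta2I\big)a^T+b\,\xi\big(J+\tfrac2\delta J^2\big)\xi^T\preceq\Delta+Z.$$
- If $\chi=1$ and one port, say $x$, is good, the one-sided lemma applies. On $U'$ it gives $G^+-G\preceq(4/\delta)(a_xa_x^T+\xi_1\xi_1^T)\preceq\Delta+Z$.
- In a fatal step $\Delta=0$, so $G'$ is PSD.

This proves the claim. Now put

$$\zeta_u'=\zeta_u+2b\,a_x(u)a_y(u),\qquad j_u'=j_u+c\chi\big(a_x(u)^2+a_y(u)^2\big).$$

This preserves (20), because $Z_{uu}=O_B(s^{-2})\le(s-1)^{-1/2}-s^{-1/2}$.

**Step 4: three drift inequalities.** Expectations here are conditional on the past. The vectors $a_x$ and $a_y$ are independent and have mean zero.

For good $x$, the inequality $|G_{xy}|>2\delta$ implies $|a_x(y)|>\delta$. By (22) and (24),

$$\Pr(\chi=1\mid x)=O\big((S+\|a_x\|^2)/s\big)=o(1)\quad\text{for good }x.\tag{27}$$

The same holds with $x$ and $y$ exchanged.

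For a matrix $X$, let $X^\circ$ retain only the entries in the deleted rows and columns $x,y$. Put $\vartheta=\sum_{u,v\in\{x,y\}}a_u(v)^2$. We have $\mathbb E\,a_x(y)^2\le\rho/s$ and $\mathbb E\,a_x(x)^2\le\|A\mu_1\|^2/s\le2F/s^2$, so $\mathbb E\vartheta=O_B(1/s)$. Also $|\operatorname{tr}\Delta^\circ|=O(\vartheta)$ and, by (24), $\|\Delta^\circ\|_F^2=O(\vartheta\sqrt F)$. Thus

$$\mathbb E|\operatorname{tr}\Delta^\circ|=O_B(1/s),\qquad\mathbb E\|\Delta^\circ\|_F^2=O_B(\sqrt F/s),\qquad\|Z\|_F\le\operatorname{tr}Z=O_B(1/s).\tag{28}$$

*The trace.* We have $\mathbb E(G_{xx}+G_{yy})=T$, and (27) gives $\mathbb E\operatorname{tr}\Delta=(-\delta/2+o(1))\rho$. With (28),

$$\mathbb ET'\le T-\frac{\delta\rho}{4s}+O_B(s^{-2}).\tag{29}$$

*The Frobenius norm.* Since $\gamma_u-2\|a_u\|^2\le a_u^TAa_u\le\gamma_u$, (27) gives

$$2\,\mathbb E\operatorname{tr}(A\Delta)\le(-\delta+o(1))\gamma+2\delta\rho.$$

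Next,

$$\|\Delta\|_F^2\le32\|a_x\|^2\|a_y\|^2+(\delta^2+4c^2\chi)\big(\|a_x\|^4+\|a_y\|^4\big),$$

so $\mathbb E\|\Delta\|_F^2\le8\rho^2+(3\delta^2+o(1))\gamma$ by (24) and (27).

Each off-diagonal entry is deleted with probability at least $2/s-1/s^2$. The squared diagonal entries of $A$ sum to $O_B(1)$. Hence $\mathbb E\|A^\circ\|_F^2\ge2F/s-O_B(1/s)$.

Let $E=(A+\Delta)|_{U'}$. Then

$$\|E\|_F^2=\|A+\Delta\|_F^2-\|A^\circ+\Delta^\circ\|_F^2\le\|A+\Delta\|_F^2-0.9\|A^\circ\|_F^2+9\|\Delta^\circ\|_F^2.$$

Combining these estimates with $\delta\le1/20$ and $\rho\le F/s$ yields

$$\mathbb E\|E\|_F^2\le F\Big(1-\frac{1.7}s+\frac{8\rho}s\Big)-\frac{\delta\gamma}2+O_B\Big(\frac{1+\sqrt F}s\Big).$$

The new matrix $\bar D'$ is the diagonal matrix nearest to $G'$ among those with entries at most $\omega-4\delta$. Therefore

$$F'\le\|E+Z|_{U'}\|_F^2\le(1+0.1/s)\|E\|_F^2+(1+10s)\|Z\|_F^2.$$

Since $O_B(\sqrt F)\le0.1F+O_B(1)$, we get

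$$\mathbb EF'\le F\Big(1-\frac{1.5}s+\frac{9\rho}s\Big)-\frac{\delta\gamma}2+O_B(1/s).$$

For $r\in\{1,3/2\}$ we have $1-1.5/s\le(1-1/s)^r$, and so

$$\mathbb E\frac{F'}{(s-1)^r}\le\Big(1+\frac{10\rho}s\Big)\frac F{s^r}-\frac{\delta\gamma}{2s^r}+O_B(s^{-1-r}).\tag{30}$$

*The diagonal.* The increments of $\zeta_u$ have mean zero, and their variances sum to $O(S\gamma/s)$ by (25). By (24) and (27), the expected increase of $\sum_uj_u$ is $O((S\rho+\gamma)/s)$. Deleting ports only decreases $S$. Thus

$$\mathbb ES'\le S\big(1+O((\rho+\gamma)/s)\big),\tag{31}$$

with a constant independent of $B$.

**Step 5: the process reaches $s_0$.** We use the supermartingale argument of Robbins and Siegmund [23]. Suppose nonnegative adapted variables satisfy

$$\mathbb E[X_{t+1}\mid\text{past}]\le(1+p_t)X_t-q_t+\varepsilon_t,$$

with $\varepsilon_t$ deterministic. Put $P_t=\prod_{l<t}(1+p_l)$. Then

$$\frac{X_t}{P_t}+\sum_{l<t}\frac{q_l}{P_{l+1}}+\sum_{l\ge t}\varepsilon_l$$

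is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\eta$,

$$\max\Big\{\max_tX_t,\ \sum_tq_t\Big\}\le\eta^{-1}\Big(X_0+\sum_t\varepsilon_t\Big)\exp\Big(\sum_tp_t\Big).\tag{32}$$

Apply (32) to the process stopped when (21) fails. The $O_B$ errors sum to $o(1)$.

1. From (29) we obtain a bound on $\sum\rho/s$.
2. From (30) with $r=1$ we then obtain bounds on $\max F/s$ and $\sum\gamma/s$.
3. From (31) we then obtain a bound on $\max S$.

For large $m$, these bounds hold together with probability at least $1-3\eta$. They depend only on $\eta$, $\delta$ and $K$, and **not on $B$**. Choose $B$ larger than all of them. On this event the process reaches $s=s_0$.

Applying (32) to (30) with $r=3/2$ shows that, outside a further event of probability $\eta$, the final value of $F$ is at most a constant times $s_0^{3/2}(m^{-1/2}+s_0^{-3/2})$. It is therefore bounded independently of $m$. Finally, by (22), the probability of any fatal step is $\sum_{s>s_0}O_B(s^{-2})=o(1)$.

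**Step 6: the last edges.** At $s=s_0$ the remaining bijection is still uniform. Let $YY^T$ be the spectral part of $A$ with eigenvalues above $3\delta$. Then $G\preceq\tau I+YY^T$ and $\|Y\|_F^2\le F/(3\delta)$.

Factor $\tau I+YY^T=V^TV$ with $V^T=[\sqrt\tau I\ \ Y]$. Since $\tau\mathcal K_s\prec I$, a Schur complement shows that this matrix is admissible if

$$Y^T\mathcal K_s(I-\tau\mathcal K_s)^{-1}Y=\frac{Y^T\Pi(M-\delta I)\Pi Y}{1-\delta^2}\preceq I.$$

For a uniform $s\times s$ permutation matrix $P$ and vectors $z,z'\perp\mathbf 1$, we have $\mathbb E(z^TPz')^2=\|z\|^2\|z'\|^2/(s-1)$. On the event of Step 5 it follows that

$$\mathbb E\|Y^T\Pi M\Pi Y\|_F^2\le\frac{2\|Y\|_F^4}{s_0-1}=o(1).$$

So the final matrix is admissible with conditional probability $1-o(1)$. By Step 3, the initial matrix is admissible with probability at least $1-4\eta-o(1)$, uniformly in $G$. Since $\eta$ is arbitrary, Proposition 1 follows. ∎

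### B. Proof of Theorem 2

Choose a deterministic pair $(\alpha,\beta)$ with $z=\min_i\sigma_i\ge\Lambda_{\rm LB}-\epsilon w$. By continuity we may assume $\alpha\beta<1$. By (9),

$$N_1(f)=\frac{f^TL_1f+w(1-\beta)f^TD_1f-z\|f\|^2}{w(\alpha^{-1}-\beta)}\ge|f|_*^2\quad\text{on }\mathcal W_1.$$

Define $N_2$ symmetrically, and write $D=D_1\oplus D_2$. Theorem 1 gives

$$f^TLf\ge z\|f\|^2-\epsilon wf^TDf\quad\text{on }\mathcal W.$$

Apply Theorem 1 again with $N_i(f)=\|f\|^2$, $\alpha=\beta=1/2$ and $\epsilon=1/4$. This gives $wf^TDf\le4f^TLf+6w\|f\|^2$ on $\mathcal W$. Hence $(1+4\epsilon)\Lambda\ge\Lambda_{\rm LB}-7\epsilon w$. Since $\Lambda_{\rm LB}\ge0$ (take $\alpha=\beta=1$), this proves (12) after renaming $\epsilon$.

For (13), choose a pair with $\alpha\beta<1$ and $\kappa=\min_i\kappa_i\ge(1-\epsilon)w_{\rm LB}$. Take

$$N_1(f)=\frac{\kappa^{-1}f^TL_1f-(k_2+k_1\beta)\|f\|^2}{\alpha^{-1}-\beta}\ge|f|_*^2,$$

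and define $N_2$ symmetrically. With $t=k_2/k_1$, apply (2) to the vectors $\sqrt t\,f_1$ and $f_2/\sqrt t$, with parameters $\alpha t$ and $\beta/t$. The denominator in (7) is then at most

$$\kappa^{-1}\sum_if_i^TL_if_i+\epsilon\big(k_2\|f_1\|^2+k_1\|f_2\|^2\big)\le\frac{1+\epsilon}{\kappa}\sum_if_i^TL_if_i,$$

where we used $\kappa\le w_0$. Thus $w^*\ge\kappa/(1+\epsilon)$, which gives (13) after renaming $\epsilon$. ∎

### C. Proof of Theorem 3

A *pattern tree* $\mathcal T$ is a finite collection of patterns, with repetition allowed, joined into a tree. Each joining edge pairs ports from opposite sides, and no port is used twice. Let $L_{\mathcal T}$ have diagonal blocks $Q+wD$ and symmetric entries $-w$ for each joining edge.

**Lemma 2.** *For each pattern tree, whp $\Lambda\le\lambda_1(L_{\mathcal T})+o(1)$.*

*Proof.* Suppose $\mathcal T$ has $l$ patterns. Greedily select $\Omega(m)$ copies of each, with all selected copies mutually disjoint, and label their ports. Count the choices of one copy per pattern for which the $l-1$ prescribed port pairs are matched. The expected count is $\Omega(m^l/m^{l-1})=\Omega(m)$.

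Each such choice is determined by any one of its copies. A transposition of the bijection therefore changes the count by at most two. The bounded-differences inequality for permutations [24] shows that the count is positive whp.

The off-diagonal entries of $L_{\mathcal T}$ are nonpositive, so it has a nonnegative unit minimizer $f$. Place $f$ on the copies just found. Additional edges only decrease off-diagonal entries, so $f^TLf\le\lambda_1(L_{\mathcal T})+o(1)$. Centering changes each coordinate by $O(1/m)$, and hence $\|f^c\|\ge1-o(1)$. Now apply (5). ∎

Suppose that $L_{\mathcal T}\succeq zI$ for every pattern tree. We claim that some pair $(\alpha,\beta)$ has $\min_i\sigma_i^{\rm loc}\ge z$.

Define $\alpha^{-1}$ as the infimum of $f^T(L_{\mathcal T}-zI)f/w$ over all pattern trees, all side-1 nodes $u$ with an unused port, and all $f$ with $f_u=1$. Define $\beta^{-1}$ in the same way for side 2. Both numbers are finite and nonnegative. Joining two nearly optimal trees shows that

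$$\alpha^{-1}a^2+\beta^{-1}b^2\ge2ab\quad\text{for all real }a,b.$$

Hence both numbers are positive, and $\alpha\beta\le1$.

Take a side-1 pattern, a vector $f$ on it, and a port at a node $u$. At every other port, located at a node $v$, attach a nearly optimal side-2 tree with its vector multiplied by $\beta f_v$. In the limit, each attachment contributes $-w\beta f_v^2$. The definition of $\alpha$ gives

$$f^T(Q+wD-zI)f-w\beta\big(f^TDf-f_u^2\big)\ge w\alpha^{-1}f_u^2.$$

A pattern without ports satisfies $Q\succeq zI$ directly. Thus $\sigma_1^{\rm loc}\ge z$, and likewise $\sigma_2^{\rm loc}\ge z$. This proves the claim.

If $z>\Lambda_{\rm UB}$, the claim shows that some tree has $\lambda_1(L_{\mathcal T})<z$. Lemma 2 then gives the first assertion.

For a regular interconnection and $w>w_{\rm UB}$, no pair has $\min_i\sigma_i^{\rm loc}\ge wnp$. Some tree therefore has $\lambda_1(L_{\mathcal T})<wnp$, and Case 2 holds whp by Lemma 2. ∎

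### D. Proof of Theorem 4

**Lemma 3.** *Let subnetwork $i$ be unweighted with degrees bounded by $d_{\max}$. Let $s\ge0$ and $\liminf\lambda_2(L_i)\ge\theta$. Suppose that for every $R$, all but boundedly many nodes $u$ satisfy*

$$f^TL_if\ge\theta\|f\|^2+sf_u^2$$

*for all $f$ supported in the $R$-ball around $u$. Then for every $\eta>0$ and large $n_i$, all but boundedly many nodes satisfy the same inequality for all $f\perp\mathbf 1$, with $\theta-\eta$ in place of $\theta$.*

*Proof.* The case $s=0$ is immediate. Otherwise put $\varphi(x)=1/(x-\theta+\eta)$. Approximate $\varphi$ within $\eta'$ on $[\theta-\eta/2,\,2d_{\max}]$ by a polynomial $q$ of degree $R$.

Let $Q$ be the principal submatrix of $L_i$ on the $R$-ball around a nonexceptional node $u$. The hypothesis gives $Q\succeq\theta I+se_ue_u^T$, so $\varphi(Q)_{uu}\le1/(s+\eta)$. Also $q(L_i)_{uu}=q(Q)_{uu}$. With $\phi_j$ the orthonormal eigenvectors of $L_i$,

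$$\sum_{j\ge2}\varphi(\lambda_j(L_i))\,\phi_j(u)^2\le\frac1{s+\eta}+2\eta'+\frac{|q(0)|}{n_i}\le\frac1s$$

for small $\eta'$ and large $n_i$. Cauchy–Schwarz in this eigenbasis gives the conclusion. ∎

In a recurring subnetwork, the $R$-balls around all but boundedly many nodes are patterns. Since $\kappa_1^{\rm loc}(\alpha,\beta)\ge w_{\rm UB}$ and (15) holds, Lemma 3 applies to subnetwork 1 with

$$\theta=w_{\rm UB}(k_2+k_1\beta),\qquad s=w_{\rm UB}(\alpha^{-1}-\beta).$$

It applies symmetrically to subnetwork 2. For each $\eta>0$ we obtain a bounded exceptional set for which $w_{\rm LB}\ge w_{\rm UB}-\eta$ when $n$ is large. Theorems 2 and 3 complete the proof. ∎

### E. Proof of (16) and (17)

Both proofs use the inequality

$$(a-b)^2\ge(1-t)a^2+(1-t^{-1})b^2,\qquad0<t\le1.\tag{33}$$

For (16), take a node $u$ whose $(R+1)$-ball is a tree. Apply (33) to the edges oriented away from $u$. For $f$ supported in the $R$-ball, this gives

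$$f^TL_if\ge\big(d-t^{-1}-(d-1)t\big)\|f\|^2+(t^{-1}-t)f_u^2.$$

Lemma 3 and (12), with $\alpha=\beta=t=(d+k-1)^{-1/2}$, give the lower bound in (16).

Conversely, every ball of the $(d+k)$-regular tree occurs inside a pattern tree. The adjacency spectral radius of that infinite tree is $2\sqrt{d+k-1}$ [25], so Lemma 2 gives the upper bound.

For (17), let $g_1\ge\dots\ge g_{n_i}$ be the sorted values of $|f|$. By connectivity, each gap between consecutive values is spanned by an edge. Hence $f^TL_if\ge\sum_j(g_j-g_{j+1})^2$.

Put $s=\alpha^{-1}-\alpha$ and $t=1/(1+s)$. Using (33) and $g_{n_i}^2\le\|f\|^2/n_i$, we obtain

$$f^TL_if-s\|f\|_\infty^2\ge-\Big(\frac{s^2}{1+s}+\frac1{n_i}\Big)\|f\|^2.$$

Taking $\beta=\alpha$ gives $\Lambda_{\rm LB}\ge c_k-o(1)$. Since $\lambda_2(L)=\min\{2k,\Lambda\}$ and $c_k\le k$, the lower bound follows from (12).

For optimality, let both subnetworks be the same comb, that is, a path with pendant paths attached. Choose it to have $\Omega(n)$ pendant paths of each fixed length, with densities decaying geometrically in the length. Each such path is a pattern.

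On a pendant path, put $f=t^j$ at distance $j$ from the free end. As the length grows,

$$\frac{f^TQf-s\|f\|_\infty^2}{\|f\|^2}\longrightarrow-\frac{s^2}{1+s}.$$

The two sides are identical, so the supremum defining $\Lambda_{\rm UB}$ may be restricted to $\alpha=\beta$. Thus $\Lambda_{\rm UB}\le c_k$, and Theorem 3 completes the proof. ∎
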